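# Limits of Pattern Entropy Bounds Based on Additive Source Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy attainable by bounds on the entropy of *patterns* of i.i.d. sequences is studied. Shamir's bounds are built mainly from sums over the alphabet, such as the i.i.d. entropy and the numbers of letters in probability bins. Here, arbitrary bounds that depend on $m\ge4$ such sums are considered, where the summands are continuous on each of at most $m$ bins. For sequences of length $n$ over at most $k\ge n^{1/3}\log n$ letters, the smallest worst-case gap between an upper and a lower bound is shown to be $\frac k2\log(1+n/(km^2))+O(k)$. For $k\ge n^{1/3}$ and $m$ up to a small constant times $n^{1/3}$, the first term gives the exact order of the gap even when that term is much smaller than $k$. For such $m$, the optimal gap over all finite alphabets is $\Theta(n/m^2)$. It is attained by three sums per bin of a suitably spaced grid, together with one global sum. For smaller alphabets, the gap is found to within $O(k\log\log n)$. The lower bounds come from pairs of sources that agree in all the given sums but have very different pattern entropies.

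## I. Introduction

Patterns arise in the compression of sequences whose alphabet is large or unknown [1], [2]. To form the pattern, one numbers the letters as they first appear and replaces each letter by its number. Thus "banana" becomes "123232". The pattern entropy is the cost of describing this sequence of numbers when the source is known.

Entropy rates of patterns were determined in [3], [4]. The block entropy was bounded by Shamir [5]–[7]. Theorem 4 of [5] uses only the alphabet size $k$ and the i.i.d. entropy. For large alphabets without rare letters, it confines the pattern entropy to a range of width essentially $\frac k2\log(n/k)$. Sharper bounds in [5], [6] use statistics of about $\sqrt n$ probability bins. They leave a substantial gap when rare letters are present. Even the refined bounds of [7] for the uniform source on $n$ letters differ by order $n$. More recently, Han and Niles-Weed [8] and Liang and Han [9] obtained mean-field approximations for permutation mixtures, which are closely related to pattern distributions. These works analyze particular approximations. They leave open whether a few better chosen source parameters could do the work of all the bins.

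In this paper, we answer this question. Let $G(n,k,m)$ be the smallest worst-case gap between bounds that use $m$ piecewise continuous additive parameters, as defined in Section II. We show that

$$G(n,k,m)=\frac k2\log\Big(1+\frac{n}{km^2}\Big)+O(k),\qquad k\ge n^{1/3}\log n,\quad m\ge4. \tag{1}$$

For these alphabets, no bounded number of further parameters, such as Rényi entropies, can narrow Shamir's range by more than $O(k)$. Bin counts are as good as any other parameters to this accuracy. When $k$ exceeds $n/m^2$, the error term in (1) dominates and a finer analysis is needed. We prove that the optimal gap over all finite alphabets is $\Theta(n/m^2)$ for $4\le m\le c_0n^{1/3}$. This law fails for $n^{1/3}\ll m\le\sqrt n$, where we give only an upper bound on $G$. For bounds that use a bounded number of parameters in each bin, it persists up to order $\sqrt n$ bins.

The lower bounds use the topological Tverberg theorem [10] to produce many nearly disjoint groups of letters with equal parameters. Their union is then compared with repeated copies of one group. Comparisons of this kind are familiar from deterministic streaming lower bounds [11], [12], where the summary has finitely many bits. The Borsuk–Ulam theorem was used in [13], [14] to bound the number of sums needed to approximate *all* continuous symmetric functions. Rauh [15] studied the optimality of partitions for the related problem of approximation by exponential families. Our upper bound for very large alphabets differentiates the pattern entropy along a path between two sources. The idea of matching low moments within bins is taken from distribution estimation [16].

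Section II sets up the problem, and Section III gives two elementary estimates. Section IV determines the gap to within $O(k)$ for large alphabets and $O(k\log\log n)$ for small ones. Section V treats very large alphabets.

## II. Notation and Definitions

A source is a finite vector $\theta$ of positive probabilities that sum to one. The sequence $X^n$ is drawn i.i.d. from $\theta$, and $\Psi^n=\Psi(X^n)$ is its pattern. The letter entropy and the pattern entropy are $H_\theta(X)$ and $H_\theta(\Psi^n)$. We write $\lambda_i=n\theta_i$.

Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $n\ge16$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

A *summary* consists of a partition of $(0,1]$ into finitely many intervals, called *bins*, and finitely many real functions $f_j$ whose restrictions to each bin are continuous. Its *parameters* are the sums $\sum_i f_j(\theta_i)$. It has *size* $m$ if it has at most $m$ bins and at most $m$ functions. A summary may depend on $n$ and $k$, and its parameters are known exactly.

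Some regularity is necessary, since one function with rationally independent values would encode the whole source. The bins must also be counted, since one step function can encode all the bin counts.

The *gap* of a summary is the supremum of $|H_\theta(\Psi^n)-H_{\theta'}(\Psi^n)|$ over pairs of sources with at most $k$ letters and equal parameters. It equals the worst-case distance between the best upper and lower bounds that are functions of these parameters. We let $G(n,k,m)$ be the infimum of the gap over summaries of size $m$. The value $k=\infty$ allows all finite alphabets.

Theorems 1–5 of [5] all use summaries. Theorem 6 there also has terms that depend on the ordering of the rare letters. Those terms are outside this definition, and are absent when there are no rare letters.

Finally, letter $i$ belongs to *cell* $v$ if $\lfloor\sqrt{\lambda_i}\rfloor=v$. With $c_v$ the number of letters in cell $v$, let

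$$S(\theta)=\sum_v c_v\log c_v,\qquad U(\theta)=\sum_i(1-\theta_i)^n .$$

## III. Background and Simple Bounds

The first estimate is a version of the bin bounds of [5], [6], with no slack in the grid and no condition on the probabilities. Its proof starts from the relation between key and message equivocation of a substitution cipher [17].

**Lemma 1.** *For every source with at most $k$ letters,*

$$H_\theta(\Psi^n)=nH_\theta(X)-S(\theta)+U(\theta)\log U(\theta)+O(k).$$

*Proof.* We may assume that there are exactly $k$ letters. Let $\pi$ be a uniform permutation of the alphabet, let $Y_t=\pi(X_t)$, and let $K_0$ be the number of unseen letters. Given $\Psi^n$, the sequence $Y^n$ is uniform over $k!/K_0!$ possibilities. Also, $H(Y^n)=nH_\theta(X)+\log k!-H(\pi|Y^n)$. Therefore

$$H_\theta(\Psi^n)=nH_\theta(X)-H(\pi|Y^n)+E\log K_0!.$$

For $0\le x\le k$, both $\log x!$ and $x\log x$ equal $x\log k+O(k)$. Since $EK_0=U$, the last term is $U\log U+O(k)$.

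Let $Z_y$ be the cell of $\pi^{-1}(y)$, and let $Z=(Z_y)$. Then $H(\pi|Z)=\sum_v\log c_v!=S+O(k)$, and

$$-I(\pi;Y^n|Z)\le H(\pi|Y^n)-H(\pi|Z)\le H(Z|Y^n).$$

A binomial count $N$ with mean $\lambda$ satisfies $E|\sqrt N-\sqrt\lambda|\le E|N-\lambda|/\sqrt\lambda\le1$. Each $Z_y$ can thus be estimated from $Y^n$ with an integer error of mean absolute value at most $2$. Coding an error $z$ with probability $2^{-|z|}/3$ gives $H(Z|Y^n)\le k\log12$.

For the other side, let $\bar\theta$ be obtained by averaging $\theta$ within cells. Under $\bar\theta$, the law of $Y^n$ depends on $\pi$ only through $Z$. Hence

$$I(\pi;Y^n|Z)\le nD(\theta\|\bar\theta)\le\sum_i(\lambda_i-\bar\lambda_i)^2/\bar\lambda_i .$$

Cell $0$ contributes at most $c_0$, because $\lambda_i^2\le\lambda_i$ there. Cell $v\ge1$ contributes at most $c_v(2v+1)^2/v^2\le9c_v$. ∎

The second estimate does not involve $k$. Assign to a pattern a weight $Q$ by multiplying one factor for each position. The factor is $1$ for a new index, and $j/n$ for an index already seen $j$ times. Up to normalization, $Q$ is the Ewens distribution with parameter $n$ [18]. If the indices of $\psi^n$ occur $n_1,\dots,n_K$ times, then $Q(\psi^n)=n^{K-n}\prod_a(n_a-1)!$. Define

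$$J(\theta)=E\log\frac{P_\theta(\Psi^n)}{Q(\Psi^n)},\qquad f_0(p)=\sum_{j=1}^n\binom nj p^j(1-p)^{n-j}\log\big(n\,(j-1)!\big).$$

Then

$$H_\theta(\Psi^n)=n\log n-\sum_if_0(\theta_i)-J(\theta). \tag{2}$$

**Lemma 2.** *Every source satisfies $|J(\theta)|\le2n$. Hence $G(n,\infty,1)\le4n$.*

*Proof.* The total weight is $\prod_{\ell<n}(1+\ell/n)\le2^n$, so $J\ge-n\log2$. At least $n!/(K!\prod_a n_a!)$ patterns have the same multiset of counts as $\psi^n$, and all are equally likely. Since $K!\le n^K$ and $n!\ge(n/e)^n$, we get $P_\theta(\psi^n)/Q(\psi^n)\le e^n\prod_a n_a\le e^{2n}$. ∎

## IV. Bounds for Small and Large Alphabets

Both $H_\theta(X)$ and $U(\theta)$ are additive parameters. By Lemma 1, up to an error $O(k)$ it remains to find how well a summary can determine $S(\theta)$.

### A. An Upper Bound

**Theorem 1.** *For all finite $k$ and all $m\ge4$,*

$$G(n,k,m)\le k\log^+\frac{\min\{\sqrt{n/k},\ k\log n\}}{m}+Ck .$$

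*Proof.* We give one summary for each term of the minimum. Each contains $H_\theta(X)$, $U(\theta)$, and at most $B=m-2\ge m/2$ further parameters.

*First summary.* Let $t=\max\{1,\sqrt{n/k}\}$. Merge into one bin all cells $v$ with the same value of $\lfloor Bv/(v+t)\rfloor$, and use the bin counts $k_b$. Put

$$p_v=\frac{v+1}{v+1+t}-\frac v{v+t},\qquad \omega_v=\tfrac12\min\{1,Bp_v\}.$$

Over the cells of a bin other than its last, $\sum p_v\le1/B$. So the $\omega_v$ sum to at most one in each bin, and

$$0\le\sum_bk_b\log k_b-S=\sum_b\sum_{v\in b}c_v\log\frac{k_b}{c_v}\le\sum_vc_v\log\frac1{\omega_v}.$$

Now $1/p_v\le t(2+v/t)^2\le4te^{v/t}$, and $\sum_v c_vv\le\sum_i\sqrt{\lambda_i}\le kt$. The right side is therefore at most $k\log^+(t/B)+Ck$, as required.

*Second summary.* We use the theorem of Kashin, Garnaev and Gluskin [19], [20]. For $1\le B<\nu$, there is a real $B\times\nu$ matrix $\Gamma$ such that every $z$ in its kernel satisfies

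$$\|z\|_2^2\le CB^{-1}\log(e\nu/B)\,\|z\|_1^2 .$$

If $B\ge\nu$, take the identity matrix instead.

Let $x_v=\sum_i\max\{0,1-|\sqrt{\lambda_i}-v|\}$ for $0\le v\le\lceil\sqrt n\rceil$, and use the entries of $\Gamma x$. These are additive parameters with continuous summands.

The vector $x$ holds the expected counts when each $\sqrt{\lambda_i}$ is rounded at random to an adjacent integer. For a uniformly chosen letter, the rounded value exceeds the cell by $0$ or $1$, so their entropies differ by at most $\log2$. Hence $\sum x_v\log x_v=S+O(k)$. At most $2k$ entries of $x$ are nonzero, so also

$$\sum_vx_v\log(1+x_v)=S+O(k). \tag{3}$$

Two sources with equal parameters have $\|x-x'\|_2^2\le kh$, where $h=\max\{1,Ck(\log n)/m\}$. The function $\chi(y)=y\log(1+y/h)$ satisfies $0\le\chi'(y)\le2\sqrt{y/h}$. By Cauchy–Schwarz,

$$\sum_v|\chi(x_v)-\chi(x'_v)|\le2\sqrt{2k/h}\,\sqrt{kh}\le3k .$$

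Since $0\le y\log(1+y)-\chi(y)\le y\log h$, equation (3) gives $|S(\theta)-S(\theta')|\le k\log h+Ck$. ∎

### B. A Lower Bound

**Theorem 2.** *For all finite $k$ and all $m\ge1$,*

$$G(n,k,m)\ge k\log\frac{\min\{\sqrt{n/k},\ k/\log n\}}m-Ck, \tag{4}$$

$$G(n,k,m)\ge\frac k2\log\frac{\min\{\sqrt{n/k},\ k\}}m-Ck. \tag{5}$$

*Both bounds hold even if the two sources must have equal alphabet sizes, equal i.i.d. entropies, and all probabilities at least $1/(16k)$.*

The proof uses the topological Tverberg theorem for primes [10]: *if $q$ is prime and a simplex has at least $(q-1)(d+1)+1$ vertices, then every continuous map from it to $\mathbb R^d$ takes a common value at $q$ points with pairwise disjoint supports.* We state the construction separately, because it is used again in Section V.

**Lemma 3.** *Fix a summary, a prime $q$, and positive integers $m,k$ with $k>12qm$. Let $t=\sqrt{n/k}$. Suppose that $V$ is a set of $5qm$ integers in $[t/4,t/2]$ such that the points $v^2/n$, $v\in V$, lie in at most $m$ bins. Suppose also that all but at most $m$ functions of the summary vanish on these bins. Then there are two sources with at most $k$ letters, equal parameters, and the three properties in Theorem 2, whose pattern entropies differ by at least*

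$$(k-12qm)\log q-Ck .$$

*Proof.* We first convert a probability vector $w$ on $V$ into a list of letter probabilities that varies continuously with $w$. Let $s=\lfloor(k-1)/q\rfloor-m$, so that $qs\ge k-2qm>0$.

Consider a bin $b$ that contains some of the points $v^2/n$, and fix one of them, $z_b$. For these $v$, lay intervals of lengths $sw_v$ end to end from $0$, in a fixed order. Let $L_b\le s$ be their total length. Define $\phi_b$ on $[0,s]$ to be $v^2/n$ on the interval of $v$, and $z_b$ beyond $L_b$. Set

$$p_{b,i}(w)=\int_{i-1}^i\phi_b(y)\,dy,\qquad 1\le i\le s .$$

Each $p_{b,i}$ is continuous in $w$, stays in bin $b$, and lies in $[1/(16k),1/(4k)]$.

Let $f$ be the vector of the summary functions that do not vanish on these bins, extended by $p$, $-p\log p$ and $(1-p)^n$. Map $w$ to $\sum_{b,i}f(p_{b,i}(w))$, together with all but one of the $L_b$. This is a continuous map to $\mathbb R^d$ with $d\le2m+2$, and $(q-1)(2m+3)+1\le5qm$. We obtain $w^1,\dots,w^q$ with disjoint supports and a common image. Since $\sum_bL_b=s$, all the $L_b$ are common.

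Delete the entries with $i>\lceil L_b\rceil$. They equal $z_b$, so the same entries are deleted from every list. This leaves lists $A_1,\dots,A_q$ with a common length at most $s+m$ and a common value of $\sum f$.

Let $\theta^0$ be the concatenation of $A_1,\dots,A_q$, and let $\theta^j$ consist of $q$ copies of $A_j$. These $q+1$ lists have the same length $k'\le k-1$ and the same total mass, which is at most $1/4$. Complete each to a source by adding one letter. The resulting sources agree in all parameters of the summary, in $H_\theta(X)$, and in $U$. The added letter has probability at least $3/4$. It is alone in its cell and contributes nothing to $S$.

Choose one of the $k'$ entries of the concatenation uniformly. Let $T$ be the number of its list and $Z$ its cell. Then

$$S(\theta^0)=k'\log k'-k'H(Z),\qquad S(\theta^j)=k'\log k'-k'H(Z|T=j).$$

Consequently,

$$\frac1q\sum_{j=1}^qS(\theta^j)-S(\theta^0)=k'\big(\log q-H(T|Z)\big). \tag{6}$$

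Call an entry *settled* if its interval $[i-1,i]$ lies within the interval of a single $v$. A settled entry of $A_j$ has cell $v$ in the support of $w^j$. Thus $Z$ determines $T$ on settled entries, and

$$H(T|Z)\le\log2+P(\text{not settled})\log q .$$

Each $v$ in the support of $w^j$ gives at least $sw^j_v-2$ settled entries. Their total number is at least $qs-2|V|\ge k-12qm$. Hence (6) is at least $(k-12qm)\log q-k\log2$. Lemma 1, applied to $\theta^0$ and the best $\theta^j$, completes the proof. ∎

*Proof of Theorem 2.* Let $t=\sqrt{n/k}$. If $40qm\le\min\{t,k\}$, then $[t/4,t/2]$ contains at least $5qm$ integers, and Lemma 3 applies to every summary of size $m$.

For (4), let $x=\min\{t,k/\log n\}/(40m)$. If $x<2$, the bound is trivial for $C\ge\log80$. Otherwise, choose a prime $q\in[x/2,x]$. Then $12qm\log q\le k$, and (4) follows. For (5), do the same with $x=\min\{t,k\}/(40m)$, and use $k-12qm\ge k/2$. ∎

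### C. Entropy Range

If $k\ge n^{1/3}\log n$, the minima in Theorem 1 and in (4) both equal $\sqrt{n/k}$. In general, each is within a factor $\log n$ of $\min\{k,\sqrt{n/k}\}$. Together with $G\ge0$, this proves the following.

**Theorem 3.** *Let $m\ge4$ and let $k$ be finite. If $k\ge n^{1/3}\log n$, then*

$$G(n,k,m)=\frac k2\log\Big(1+\frac n{km^2}\Big)+O(k).$$

*For every $k$,*

$$G(n,k,m)=k\log^+\frac{\min\{k,\sqrt{n/k}\}}m+O(k\log\log n).$$

In the first case, multiplying the number of parameters by a large factor $R$ narrows the range by $\log R+O(1)$ per letter, until $m$ reaches $\sqrt{n/k}$. When $16k<n^{1-\varepsilon}$, the sources of Theorem 2 satisfy the hypothesis $\theta_i>1/n^{1-\varepsilon}$ of [5]. The limitation is therefore present even without rare letters.

## V. Bounds for Very Large Alphabets

An error $O(k)$ is now too large, so the upper bound must control the pattern entropy directly.

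### A. An Upper Bound

By (2), it suffices to compare $J$ at two sources, which we do by differentiating along a path. In this subsection, $N_i$ is the count of letter $i$ in $X^{n-1}$, and $\Phi$ is the multiset of these counts.

Given $\Psi^{n-1}$, let $r_0$ be the probability that the next index is new. Let $r_j$ be the probability that it equals a specified index already seen $j$ times. These probabilities depend only on $j$ and $\Phi$. Define

$$g(0,\Phi)=\log r_0,\qquad g(j,\Phi)=\log(nr_j/j)\quad(j\ge1),$$

$$g_i=g(N_i,\Phi),\qquad u_i=Eg_i,\qquad \gamma_i^2=E\big[\max\{N_i,1\}\,g_i^2\big].$$

**Lemma 4.** *Along a smooth path of sources on a fixed alphabet, $\dot J=\sum_i\dot\lambda_iu_i$. For every source and every random variable $Y$,*

$$\sum_i\lambda_i\gamma_i^2\le2n, \tag{7}$$

$$|E[g_iY]|\le C\gamma_i\|Y\|_4/\sqrt{1+\lambda_i}. \tag{8}$$

*Proof.* Let $\ell=\log(P_\theta/Q)$. The term $E\dot\ell=\sum_\psi\dot P_\theta(\psi)$ vanishes. Since $\ell(\Psi(x^n))$ is invariant under permutations of positions,

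$$\dot J=\sum_i\dot\lambda_iE\,\ell(\Psi(X^{n-1}i)).$$

As $\sum\dot\lambda_i=0$, we may subtract $\ell(\Psi^{n-1})$ inside each expectation. What remains is $g_i$.

Let $n_a$ be the count of index $a$ in $\Psi^{n-1}$. Conditioning on $\Psi^{n-1}$ gives

$$\sum_i\lambda_i\gamma_i^2=nE[r_0\log^2r_0]+E\sum_a nr_{n_a}n_a\log^2\frac{nr_{n_a}}{n_a}.$$

The first term is at most $n$. Since $xy\log^2(x/y)\le(x-y)^2$, the second is at most $E\sum_a(nr_{n_a}-n_a)^2$. Now $nr_{n_a}$ is the conditional mean, given $\Psi^{n-1}$, of $\lambda_i$ for the letter $i$ that received index $a$. Jensen's inequality bounds the second term by $\sum_iE(\lambda_i-N_i)^2\le n$. This proves (7).

Finally, $E\max\{N_i,1\}^{-2}$ is at most $1$, and is also at most $6E[(N_i+1)^{-1}(N_i+2)^{-1}]\le6/\lambda_i^2$. Two applications of Cauchy–Schwarz give (8). ∎

The next lemma uses the invariance of $\Phi$ under an exchange of letters. It shows that $u_i$ is nearly affine in $\lambda_i$ within a narrow bin, however many letters the bin contains.

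**Lemma 5.** *Let $\mu>0$, $\sigma=\sqrt{1+\mu}$ and $0\le\rho\le1/(2\sigma)$. Let $I$ be a set of letters with $|\lambda_i-\mu|\le\rho\mu$. There are $\alpha,\beta$ such that*

$$|u_i-\alpha-\beta\lambda_i|\le C\rho^2\sigma\min_{j\in I}\gamma_j\qquad\text{for all }i\in I.$$

*Proof.* Assume $|I|\ge2$. Let letter $1$ minimize $\gamma_j$ over $I$, and let letter $2$ be another member. For $i,j\in I$, put $x_{ij}=\log(\lambda_j/\lambda_i)$ and $D_{ij}=N_i-N_j$. If $N^{ij}$ is the count vector with coordinates $i,j$ exchanged, the multinomial formula gives, for every function $F$,

$$EF(N)=E\big[F(N^{ij})e^{x_{ij}D_{ij}}\big]. \tag{9}$$

We have $|x_{ij}|\le3\rho$ and $|ED_{ij}|\le\sigma$. Also, $\log Ee^{z(N_i-EN_i)}\le\lambda_i(e^z-1-z)$ for all real $z$. By Cauchy–Schwarz, $Ee^{p|D_{ij}|/\sigma}$ is bounded by a constant for each fixed $p$. Taylor's formula now gives, with subscripts omitted,

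$$\|D\|_8\le C\sigma,\qquad\|e^{xD}-1\|_8\le C\rho\sigma,\qquad\|e^{xD}-1-xD\|_4\le C\rho^2\sigma^2 .$$

For $i\ne1$, exchange letters $1$ and $i$ in (9) and apply (8):

$$u_i=E[g_1e^{x_{1i}D_{1i}}]=u_1+x_{1i}E[g_1D_{1i}]+O(\rho^2\sigma\gamma_1).$$

Exchanging letters $2$ and $i$ shows that the slope hardly depends on $i$:

$$E[g_1D_{1i}]=E[g_1D_{12}e^{x_{2i}D_{2i}}]=E[g_1D_{12}]+O(\rho\sigma\gamma_1).$$

By (8), $E[g_1D_{12}]=O(\gamma_1)$. Substituting $x_{1i}=\lambda_i/\lambda_1-1+O(\rho^2)$ completes the proof. ∎

We now design the grid, in the scale of $\lambda$. Fix $0<\delta\le1$ and $1\le A\le1/\delta$. The *low* bin is $(0,\delta^2]$, and letters with $\lambda_i>A$ are *high*. Divide $(\delta^2,A]$ into *middle* bins by

$$a_0=\delta^2,\qquad a_{b+1}=a_b(1+\rho(a_b)),\qquad\rho(a)=\tfrac1{10}\,\delta^{1/3}(1+a)^{-1/6},$$

truncating the last bin at $A$. The integral of $1/(a\rho(a))$ over an untruncated bin is at least $1/2$. The number of middle bins is therefore at most

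$$C\delta^{-1/3}\big(\log(1/\delta)+A^{1/6}\big). \tag{10}$$

**Lemma 6.** *Suppose that two sources have equal mass in the low bin, and equal values of $\sum1$, $\sum\theta_i$ and $\sum\theta_i^2$ in every middle bin. Suppose that their high letters can be matched one to one so that $|\lambda_i^{-1/2}-\lambda_i'^{-1/2}|\le\delta$. Then $|J(\theta)-J(\theta')|\le C\delta n$.*

*Proof.* We join the sources by a path $\lambda(\tau)$, $0\le\tau\le1$, that preserves the low mass, the mass of each middle bin, and the high mass. All letters have positive probability for $0<\tau<1$, and $J$ is continuous at the endpoints. Put $\tau_*=\min\{\tau,1-\tau\}$. We bound the three contributions to $\dot J$, evaluating $u_i$ and $\gamma_i$ at $\tau$.

*Middle letters.* Consider a nonempty bin with left endpoint $a$. Let $\rho=\rho(a)$, and let $\mu$ be the common mean of the $\lambda_i$ in the bin. Let $y,y'$ be the two vectors of deviations from $\mu$, sorted increasingly. They have zero sums and equal norms, and $\langle y,y'\rangle\ge0$ by Chebyshev's sum inequality. If $y=0$, keep the bin fixed. Otherwise, put $\xi=\langle y,y'\rangle/\|y\|_2^2\in[0,1]$ and

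$$\lambda_i(\tau)=\mu+\frac{(1-\tau)y_i+\tau y_i'}{\sqrt{1-2\tau(1-\tau)(1-\xi)}} .$$

This path keeps $\sum\lambda_i$ and $\sum\lambda_i^2$ constant, so $\sum\dot\lambda_i=\sum\lambda_i(\tau)\dot\lambda_i=0$. Moreover, $|\lambda_i(\tau)-\mu|\le\sqrt2\rho\mu$ and $|\dot\lambda_i|\le C\rho\mu$.

Let $\sigma=\sqrt{1+\mu}$. Since $\mu\le1.1a$ and $\delta(1+a)\le2$, we have $\sqrt2\rho\sigma\le1/2$ and $\rho^3\sigma\le\delta$. Lemma 5 applies, and its affine part cancels. Thus

$$\Big|\sum_{i\in\text{bin}}\dot\lambda_iu_i\Big|\le C\delta\sum_{i\in\text{bin}}\lambda_i(\tau)\gamma_i .$$

By (7) and Cauchy–Schwarz, all middle bins together contribute at most $C\delta n$.

*High letters.* Interpolate each matched pair linearly. If its values are $x\le x'$, then $x'-x\le2\delta\sqrt x\,x'$ and $\lambda_i(\tau)^2\ge\tau_*xx'$. Hence $\dot\lambda_i^2/\lambda_i(\tau)^2\le4\delta^2x'/\tau_*$. The values $x'$ sum to at most $2n$. By (8) with $Y=1$, and then (7),

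$$\sum_{\text{high}}|\dot\lambda_iu_i|\le C\Big(\sum\lambda_i(\tau)\gamma_i^2\Big)^{1/2}\Big(\sum\frac{\dot\lambda_i^2}{\lambda_i(\tau)^2}\Big)^{1/2}\le\frac{C\delta n}{\sqrt{\tau_*}} .$$

*Low letters.* Include the low letters of both sources as distinct letters. Scale those of $\theta$ by $1-\tau$ and those of $\theta'$ by $\tau$. Let $i$ come from $\theta$ and $j$ from $\theta'$. Then $g_i=g_j$ unless $N_i+N_j\ge1$, an event of probability at most $\delta^2$. Thus $|u_i-u_j|\le\delta(\gamma_i+\gamma_j)$.

The sum of $|\dot\lambda|$ is the same over each of the two groups. Averaging over pairs with weights proportional to $|\dot\lambda_i\dot\lambda_j|$ gives

$$\Big|\sum_{\text{low}}\dot\lambda_iu_i\Big|\le\delta\sum_{\text{low}}|\dot\lambda_i|\gamma_i\le\delta\sqrt{2n}\Big(\sum_{\text{low}}\frac{\dot\lambda_i^2}{\lambda_i(\tau)}\Big)^{1/2}\le\frac{2\delta n}{\sqrt{\tau_*}} .$$

Altogether, $|\dot J|\le C\delta n/\sqrt{\tau_*}$. Integration over $\tau$ proves the lemma. ∎

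Choosing $\delta$ and $A$ yields the upper bound.

**Theorem 4.** *For every integer $M\ge1$ there is a partition into at most $CM$ bins with the following property. The sum $\sum_if_0(\theta_i)$, together with $\sum1$, $\sum\theta_i$ and $\sum\theta_i^2$ over each bin, determines $H_\theta(\Psi^n)$ to within $Cn/M^2$ for all finite alphabets. Hence*

$$G(n,\infty,m)\le Cn/m^2\qquad(m\ge1). \tag{11}$$

*Furthermore,*

$$G(n,\infty,m)\le C\,\frac n{m^2}\sqrt{\frac n{m^3}}\qquad(n^{1/3}\le m\le\sqrt n). \tag{12}$$

*Proof.* Take $\delta=M^{-2}$ and $A=M^2$. By (10), there are $O(M)$ middle bins. For high letters, $\lambda^{-1/2}$ lies in $(0,1/M)$. Cut this interval into $M$ pieces of length $\delta$ to form the remaining bins. Equal bin counts provide the matching in Lemma 6, and (2) gives the first claim. Taking $M$ proportional to $m$ proves (11) for $m$ above an absolute constant. Lemma 2 covers the smaller values.

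For (12), let $n^{1/3}\le M\le\sqrt n$, and take $A=n/M$ and $\delta=\sqrt A/M^3$. Then $A\delta\le1$ and $\log(1/\delta)\le C\log n\le CA^{1/6}$, so (10) is again $O(M)$. There are fewer than $M$ high letters. Put them in one bin, and use their number and their first $M$ power sums, which determine them by Newton's identities. This summary has size $O(M)$ and gap at most $C\delta n=Cn^{3/2}/M^{7/2}$. It proves (12) when $m/n^{1/3}$ exceeds an absolute constant, and (11) covers the remaining values. ∎

The grids of [5] are essentially uniform in $\sqrt\lambda$. In that scale, our grid has spacing of order $(\lambda/M^2)^{1/3}$ for $1\le\lambda\le M^2$, so it is finest where there is room for the most letters. With order $n^{1/2+\varepsilon}$ bins, as in the finer grid of [5], its gap is $O(n^{-2\varepsilon})$ with no condition on the probabilities. The corresponding bounds are the pattern entropy of any one source with the given parameters, plus or minus the gap. We do not claim a closed form for them.

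### B. A Lower Bound

For a very large alphabet, the construction of Section IV can be applied with only about $n/m^2$ letters. The result matches (11).

**Theorem 5.** *There is an absolute $c_0>0$ such that, for $n^{1/3}\le k\le\infty$ and $4\le m\le c_0n^{1/3}$,*

$$G(n,k,m)=\Theta\Big(k\log\Big(1+\frac n{km^2}\Big)\Big),$$

*where the right side means $\Theta(n/m^2)$ for $k=\infty$.*

*Proof.* The upper bound follows from Theorem 1 if $k\le n/m^2$, and from (11) otherwise.

For the lower bound, fix $R\ge2$ with $\frac14\log R\ge C$, where $C$ is the constant in (5). Let $c_0=1/(2R)$. Note that $\sqrt{n/k}\le k$. If $\sqrt{n/k}\ge Rm$, then (5) gives $G\ge\frac k4\log(\sqrt{n/k}/m)$, which has the required order.

Otherwise, let $k_1=\lfloor n/(Rm)^2\rfloor\le k$. Both $k_1$ and $\sqrt{n/k_1}$ are at least $Rm$. By (5),

$$G(n,k,m)\ge G(n,k_1,m)\ge\tfrac14k_1\log R\ge cn/m^2 .$$

Since $\log(1+x)\le x$, this proves the claim. ∎

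By (12), the restriction $m=O(n^{1/3})$ cannot be removed. However, (12) uses many parameters in a single bin. Call a summary *$d$-local* if, on each bin, all but at most $d$ of its functions vanish. Summaries made of bin counts, bin masses and a few global sums are of this kind. The first summary of Theorem 4 is $4$-local, and it is order-optimal among local summaries over a longer range.

**Theorem 6.** *For every $d\ge1$ there is $c_d>0$ such that each $d$-local summary with $B\le c_d\sqrt n$ bins has gap at least $c_dn/B^2$ over all finite alphabets.*

*Proof.* Fix a prime $q$ with $\frac12\log q\ge C+1$, where $C$ is the constant in Lemma 3. Let $k=\lfloor n/(40qdB)^2\rfloor$. For small $c_d$ we have $k\ge24qd$. With $t=\sqrt{n/k}$, the interval $[t/4,t/2]$ contains at least $5qdB$ integers $v$. Some bin therefore contains $5qd$ of the points $v^2/n$. Lemma 3 with $m=d$ gives a gap of at least $\frac k2\log q-Ck\ge k$. This is at least $c_dn/B^2$ for small $c_d$. ∎

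## VI. Summary and Conclusions

We determined how the accuracy of pattern entropy bounds depends on the number $m\ge4$ of piecewise continuous additive parameters they use. For $k\ge n^{1/3}\log n$, the optimal gap is $\frac k2\log(1+n/(km^2))+O(k)$, and suitably spaced bin counts with two global sums attain it. Over all finite alphabets, the optimal gap is $\Theta(n/m^2)$ for $m\le c_0n^{1/3}$. With a fixed number $d\ge4$ of parameters in each bin, order $\sqrt n$ bins are necessary and sufficient for a bounded gap. The exact order of $G(n,\infty,m)$ for $m\gg n^{1/3}$ is not determined here, nor is it settled whether the $\log\log n$ factor for small alphabets is needed.

## References

[1] J. Åberg, Y. M. Shtarkov, and B. J. M. Smeets, "Multialphabet coding with separate alphabet description," *Proc. Compression and Complexity of Sequences*, 1997.

[2] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

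[3] G. M. Gemelos and T. Weissman, "On the entropy rate of pattern processes," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[4] A. Orlitsky, N. P. Santhanam, K. Viswanathan, and J. Zhang, "Limit results on pattern entropy," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] G. I. Shamir, "Bounds on the entropy of patterns of i.i.d. sequences," arXiv:cs/0504049.

[6] G. I. Shamir, "Patterns of i.i.d. sequences and their entropy – Part I: General bounds," arXiv:cs/0605046.

[7] G. I. Shamir, "Patterns of i.i.d. sequences and their entropy – Part II: Bounds for some distributions," arXiv:0711.2102.

[8] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[9] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[10] I. Bárány, S. B. Shlosman, and A. Szűcs, "On a topological generalization of a theorem of Tverberg," *J. London Math. Soc.*, vol. 23, 1981.

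[11] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. System Sci.*, vol. 58, 1999.

[12] A. Chakrabarti and S. Kale, "Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics," *Proc. FOCS*, 2016.

[13] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner, "Universal approximation of functions on sets," arXiv:2107.01959.

[14] A. Syed, A. Nambiar, and J. W. Siegel, "Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling," arXiv:2605.08377.

[15] J. Rauh, "Optimally approximating exponential families," *Kybernetika*, vol. 49, 2013.

[16] Y. Han, J. Jiao, and T. Weissman, "Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance," *Proc. COLT*, 2018.

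[17] J. G. Dunham, "Bounds on message equivocation for simple substitution ciphers," *IEEE Trans. Inform. Theory*, vol. 26, 1980.

[18] W. J. Ewens, "The sampling theory of selectively neutral alleles," *Theoret. Population Biol.*, vol. 3, 1972.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[20] A. Yu. Garnaev and E. D. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.
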